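# Short Proofs of Complexity Bounds for Calculating the Minimal Annihilating Polynomials of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajima, Ohara and Terui gave an algorithm that calculates the minimal annihilating polynomials of all unit vectors for an $n\times n$ matrix from its factored characteristic polynomial, and they bounded its number of arithmetic operations. A short proof of their theorem is given, valid over any field and for every choice of the auxiliary row vector. One loop bound in their pseudocode must be raised by one, as an example shows. A second, independent argument shows that a different algorithm finds the same polynomials deterministically with $O(n^3)$ field operations and no factorization.

## 1. Introduction

In exact linear algebra, the minimal annihilating polynomials of the unit vectors serve to calculate eigenvectors and generalized eigenspaces (Tajima et al. (2018b), Tajima et al. (2022)). The method of Tajima et al. (2018a), called [TOT] below, obtains candidates for all these polynomials from one row vector by binary splitting. It then tests each candidate and completes those that fail. The main theorem of [TOT], Theorem 9, asserts the validity of this method and bounds its cost. Its proof, the only one we know, passes through a lemma and five propositions.

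We prove this theorem directly, after a necessary correction of one loop bound. The algorithm and the exponent patterns that it produces are due to [TOT]. The simplification has two sources. First, the successful test, the last missing factor and the other missing factors are all treated by one loop, whose validity is a single comparison of exponents. Second, we count how often each irreducible factor is applied to a vector, and this count yields the terms of the bound at once. The splitting and the completion both have counterparts in algorithms for the order of a group element (Celler and Leedham-Green (1997), Sutherland (2007)).

We also show that the bound is easy to reach, and to improve, if the algorithm may be changed. Classical Krylov iteration (see Dumas et al. (2005), Neunhöffer and Praeger (2008)) already meets it. Moreover, one can replace the random row by rows whose Krylov spaces have total dimension less than $2n$ and together span all rows. No test or completion is then needed, and the cost is $O(n^3)$, whereas the bound of [TOT] can be of order $n^4$.

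The cubic bound can also be deduced from algorithms for the Frobenius form with a transformation matrix (Storjohann (2001), Neiger et al. (2024)). Our contribution here is a short argument that uses no normal form. It borrows the alternation between rows and columns from the zigzag form of Storjohann (1998), the row dual to a last Krylov vector from Jacob (1973), and the projected sequences from Wiedemann (1986).

Section 2 fixes notation. Section 3 proves the theorem of [TOT]. Section 4, which that proof does not use, gives the cubic algorithm.

## 2. The minimal annihilating polynomials

Let $A$ be an $n\times n$ matrix over a field $\mathbb K$, with minimal polynomial $\pi_A$. Cost means the number of arithmetic operations in $\mathbb K$. The *minimal annihilating polynomial* $\pi_{A,v}$ of a column $v$ is the monic generator of the ideal $\{p\in\mathbb K[\lambda] : p(A)v=0\}$. For the unit vector $e_j$ we write $\pi_{A,j}$.

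Let the characteristic polynomial be
$$\chi_A=f_1^{m_1}\cdots f_q^{m_q},$$
with distinct monic irreducible factors $f_k$ of degree $d_k$, so that $\sum_k d_km_k=n$. By the Cayley–Hamilton theorem,
$$\pi_{A,j}=f_1^{r_{1,j}}\cdots f_q^{r_{q,j}},\qquad 0\le r_{k,j}\le m_k.$$
Put $F_k=f_k(A)$ and $F^a=F_1^{a_1}\cdots F_q^{a_q}$ for $a\in\mathbb Z_{\ge0}^q$. Unique factorization gives
$$F^ae_j=0\iff a_k\ge r_{k,j}\ \text{ for all }k. \tag{1}$$

The matrices $F_k$ are never formed. To *apply* $F_k$ to a row or a column is to evaluate the product by Horner's rule. This takes $d_k$ multiplications of a vector by $A$, hence $O(n^2d_k)$ operations.

## 3. Calculation via pseudo annihilating polynomials

The following is Algorithm 5 of [TOT] with binary splitting. Remark 1 compares it with the original pseudocode.

**Algorithm 1.**

*Input:* $A$, the factorization of $\chi_A$, and a row $u$.

*Output:* the exponents $r_{k,j}$.

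1. *Splitting.* Set $w_{\{1,\dots,q\}}=u$. Once $w_I$ is known for an interval $I$ with $|I|>1$, cut $I$ into its first $\lceil |I|/2\rceil$ elements and the rest. For each of the two parts $J$, calculate $w_J=w_I\prod_{k\in I\setminus J}F_k^{m_k}$. This ends with the rows $w_{\{k\}}=u\prod_{i\ne k}F_i^{m_i}$.
2. *Candidates.* For each $k$, apply $F_k$ repeatedly to $w_{\{k\}}$, at most $m_k$ times. Let $\rho_{k,j}$ be the least $l\ge0$ for which the $j$-th entry of $w_{\{k\}}F_k^l$ is zero.

Then do the following for each $j$, with $\rho=(\rho_1,\dots,\rho_q)=(\rho_{1,j},\dots,\rho_{q,j})$.

3. *Test.* Calculate $v_0=F^\rho e_j$.
4. *Forward pass.* Calculate $v_s=F_s^{m_s-\rho_s}v_{s-1}$ for $s=1,2,\dots$, one factor at a time, until a zero vector appears. Let $t\ge0$ be the first index with $v_t=0$.
5. *Backward pass.* For $k=t,\dots,1$, apply $F_k$ to $v_{k-1}$ until it is zero, say $l_k$ times. Then apply $F_k^{l_k}$ to each of $v_0,\dots,v_{k-2}$.
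6. Return the numbers $\rho_k+l_k$, where $l_k=0$ for $k>t$.

The polynomial $\pi'_{A,j}=\prod_kf_k^{\rho_{k,j}}$ is the $j$-th *pseudo annihilating polynomial*. Put $\delta_{k,j}=r_{k,j}-\rho_{k,j}$. Let $q''_j$ be the largest $k$ with $\delta_{k,j}>0$, or $0$ if there is none.

**Theorem 1** ([TOT, Theorem 9], with the correction in Remark 1). *Over any field and for every row $u$, Algorithm 1 calculates the exponents of $\pi_{A,1},\dots,\pi_{A,n}$ from the factorization of $\chi_A$ with*
$$
\begin{aligned}
O\Bigl(&n^3\max\{1,\log_2q\}+n^2\deg\pi_A+n^2\sum_{j=1}^n\deg\pi'_{A,j}\\
&+n^2\sum_{j=1}^n\sum_{k=1}^{q''_j}d_k\{(m_k-\rho_{k,j})+k\delta_{k,j}\}\Bigr)
\end{aligned}\tag{2}
$$
*arithmetic operations.*

*Proof.* Fix $j$ and omit it from the exponents. By (1), $w_{\{k\}}F_k^{r_k}e_j=0$, so $\rho_k\le r_k$. In Step 4, the vector $v_s$ is $F^ae_j$ with $a=(m_1,\dots,m_s,\rho_{s+1},\dots,\rho_q)$. By (1), it vanishes exactly when $s\ge q''_j$. Hence $t=q''_j$, and $l_k=0=\delta_k$ for $k>t$.

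Let $k\le t$, and assume that $l_i=\delta_i$ for all $i>k$. When Step 5 reaches $k$, the vector $v_{k-1}$ has become $F^ae_j$ with
$$a=(m_1,\dots,m_{k-1},\ \rho_k,\ r_{k+1},\dots,r_q).$$
Only the $k$-th entry can violate the condition in (1), so $l_k=r_k-\rho_k=\delta_k$. By descending induction, the output is correct.

Now count the applications of a fixed $F_k$.

| Step | Applications of $F_k$ | Reason |
|---|---|---|
| 1 | at most $m_k\lceil\log_2q\rceil$ | $m_k$ for each cut interval containing $k$ |
| 2 | at most $m_k$ | by construction |
| 3, for each $j$ | $\rho_{k,j}$ | by construction |
| 4, for each $j$ with $k\le q''_j$ | at most $m_k-\rho_{k,j}$ | by construction |
| 5, for each $j$ with $k\le q''_j$ | $k\delta_{k,j}$ | $\delta_{k,j}$ for each of $v_0,\dots,v_{k-1}$ |

There is no other arithmetic. Multiply by $O(n^2d_k)$ and sum over $k$. Since $\sum_kd_km_k=n$ and $\sum_kd_k\rho_{k,j}=\deg\pi'_{A,j}$, we obtain (2), even without its second term. ∎

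**Remark 1.** Steps 1 and 2 are Algorithm 4 of [TOT] with binary splitting. In their Algorithm 5, Steps 3 and 4 are lines 5–28 apart from lines 17–19. The round $k=t$ of Step 5 performs the products in lines 17–19, and the later rounds are lines 29–41.

In [TOT], a product of factors is sometimes multiplied out before Horner's rule is used. For degree $D\le n$ this costs $O(D^2)$ and leaves the number of multiplications by $A$ unchanged, so the estimate is the same.

One correction is needed. Line 31 lets $l$ run from $0$ to $m_k-\rho_{k,j}-1$, and it must run to $m_k-\rho_{k,j}$. Otherwise the update of $v_0,\dots,v_{k-2}$ is skipped when $r_{k,j}=m_k$. The proof in [TOT] assumes that this update takes place, and Step 5 performs it.

**Example 1.** Over $\mathbb Q$, take
$$A=\begin{pmatrix}1&0&0\\0&2&0\\0&1&3\end{pmatrix},\qquad f_k=\lambda-k,\qquad u=(1,0,0),\qquad j=2.$$
Then $\pi_{A,2}=f_2f_3$. Since $uA=u$ and $ue_2=0$, we have $\rho=(0,0,0)$, and $t=3$. With the printed loop bound, $v_0$ is multiplied by $F_3$ but not by $F_2$. It remains the nonzero vector $(0,-1,1)^T$, and the output is $f_1f_2f_3$. Thus the theorem fails for the uncorrected pseudocode.

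## 4. Efficient calculation with Krylov spaces

Call a row $u$ and a column $x$ *$c$-dual* if $uA^kx=0$ for $0\le k<c-1$ and $uA^{c-1}x=1$. In that case,
$$uA^{c-1-\deg p}\,p(A)x\ne0\qquad\text{whenever }p\ne0\text{ and }\deg p<c, \tag{3}$$
because the left side is the leading coefficient of $p$.

We store a subspace $S\subset\mathbb K^n$ as an invertible matrix $B$ whose first $\dim S$ columns span $S$, together with $B^{-1}$. Membership in $S$ is then decided in $O(n^2)$ operations, and any later column of $B$ lies outside $S$. The next lemma is the usual Krylov iteration.

**Lemma 2.** *Let $S$ be an $A$-invariant subspace and $x\notin S$. Put $S'=S+\mathbb K[A]x$ and $c=\dim S'-\dim S$. Then $S'=S\oplus\{p(A)x:\deg p<c\}$. With $O(n^2c)$ operations one obtains $S'$ and a row $u$ that vanishes on $S$ and is $c$-dual to $x$. If $S=0$, one also obtains $\pi_{A,x}$, whose degree is $c$.*

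*Proof.* Start with $s=\dim S$. For $b=x,Ax,A^2x,\dots$ in turn, calculate $y=B^{-1}b$. If $y_h\ne0$ for some $h>s$, replace column $h$ of $B$ by $b$ and swap it into position $s+1$. Update $B^{-1}$ by one pivot step and increase $s$. Each round costs $O(n^2)$.

If there is no such $h$, then $b$ lies in the span of the first $s$ columns, and we stop. This span is now $A$-invariant, so it is $S'$ and $b=A^cx$. Take row $s$ of $B^{-1}$ as $u$. If $S=0$, then $y$ gives the first linear relation among the $A^kx$, which is $\pi_{A,x}$. ∎

**Remark 2.** If one asks only for *some* algorithm within the bound (2), Lemma 2 suffices. Applied with $S=0$ to each $e_j$, it costs $O(n^2\sum_j\deg\pi_{A,j})$. This is within (2), because
$$\deg\pi_{A,j}=\deg\pi'_{A,j}+\sum_{k\le q''_j}d_k\delta_{k,j}.$$
The exponents follow by trial division, in $O(n\sum_kd_km_k)=O(n^2)$ operations for each $j$. When $\chi_A$ is irreducible, both this bound and (2) are of order $n^4$.

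To lower the cost, we use two standard facts on polynomials.

- A polynomial $\sum_lp_l\lambda^l$ *annihilates* a sequence $(a_k)$ if $\sum_lp_la_{k+l}=0$ for all $k\ge0$. These polynomials form an ideal, whose monic generator is the minimal polynomial of the sequence. If its degree is at most $D$, it is found from the first $2D$ terms with $O(D^2)$ operations (Massey (1969); von zur Gathen and Gerhard (2013), Section 12.3).
- For $1\le D\le n$, Euclid's algorithm gives the least common multiple of two polynomials of degrees at most $n$ and $D$ with $O(nD)$ operations (von zur Gathen and Gerhard (2013), Section 3.3).

**Algorithm 2.**

*Input:* $A$.

*Output:* $\pi_{A,1},\dots,\pi_{A,n}$.

1. Set $S_0=0$ and $z_0=e_1$. For $i=1,2,\dots$, until $S_i=\mathbb K^n$, do the following.
   - Let $x_i=z_{i-1}$ if $z_{i-1}\notin S_{i-1}$. Otherwise let $x_i$ be any vector outside $S_{i-1}$.
   - Apply Lemma 2 to $S_{i-1}$ and $x_i$. Call the resulting subspace $S_i$ and the row $u_i$.
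   - Apply Lemma 2 to $A^T$, the zero subspace and $u_i^T$. This gives $D_i=\deg\pi_{A^T,u_i^T}$ and a column $z_i$ that is $D_i$-dual to $u_i$.
2. For each $i$, calculate the rows $u_iA^k$ for $0\le k<2D_i$.
3. For each $j$, return $\operatorname{lcm}_i\mu_{i,j}$, where $\mu_{i,j}$ is the minimal polynomial of the sequence $(u_iA^ke_j)_{k\ge0}$.

Since $\dim S_i$ increases strictly, Step 1 has $N\le n$ rounds. Put $S_{N+1}=\mathbb K^n$.

**Proposition 3.** *(a) If $u_iA^kx=0$ for all $i$ and $k$, then $x=0$. (b) We have $D_1+\dots+D_N<2n$.*

*Proof.* Every row $u_iA^k$ vanishes on $S_{i-1}$, because $u_i$ does and $S_{i-1}$ is invariant.

(a) A nonzero $x$ lies in some $S_i\setminus S_{i-1}$. Modulo $S_{i-1}$ it equals $p(A)x_i$, where $p\ne0$ and $\deg p<\dim S_i-\dim S_{i-1}$. By (3), some $u_iA^kx$ is nonzero.

(b) By (3), $p(A)z_i\notin S_{i-1}$ for every nonzero $p$ of degree less than $D_i$. Thus $z_i,Az_i,\dots,A^{D_i-1}z_i$ are independent modulo $S_{i-1}$. They all lie in $S_{i+1}$, since either $z_i\in S_i$ or $z_i=x_{i+1}$. Hence
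$$D_i\le\dim S_{i+1}-\dim S_{i-1}.$$
The sum of the right sides over $i$ is $2n-\dim S_1$. ∎

**Theorem 4.** *Over any field, Algorithm 2 calculates $\pi_{A,1},\dots,\pi_{A,n}$ deterministically with $O(n^3)$ arithmetic operations. If the factorization of $\chi_A$ is given, the exponents $r_{k,j}$ are obtained within the same bound.*

*Proof.* A polynomial $p$ annihilates the sequence $(u_iA^ke_j)_k$ exactly when $u_iA^kp(A)e_j=0$ for all $k$. By Proposition 3(a), this holds for all $i$ exactly when $p(A)e_j=0$. Hence $\pi_{A,j}=\operatorname{lcm}_i\mu_{i,j}$.

By Lemma 2, Steps 1 and 2 cost $O(n^2(n+\sum_iD_i))$. The polynomial $\pi_{A^T,u_i^T}$ annihilates $(u_iA^ke_j)_k$, so $\deg\mu_{i,j}\le D_i\le n$, and Step 2 supplies enough terms to find $\mu_{i,j}$. Each partial least common multiple divides $\pi_{A,j}$ and so has degree at most $n$. Therefore Step 3 costs $O(D_i^2+nD_i)=O(nD_i)$ for each pair $(i,j)$. By Proposition 3(b), the total is $O(n^3)$. The exponents are found as in Remark 2. ∎

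## 5. Concluding remarks

With one loop bound corrected, the theorem of [TOT] follows from the criterion (1) and one count for each irreducible factor. The cubic bound for Algorithm 2 rests on one further inequality, $D_i\le\dim S_{i+1}-\dim S_{i-1}$.

All estimates here count field operations. Algorithm 1 performs no division, while Algorithm 2 does. We have not studied the growth of coefficients over $\mathbb Q$, and we make no claim about which algorithm is faster in practice.

## References

Celler, F., Leedham-Green, C. R., 1997. Calculating the order of an invertible matrix. In: Groups and Computation II. DIMACS Series 28, AMS, 55–60.

Dumas, J.-G., Pernet, C., Wan, Z., 2005. Efficient computation of the characteristic polynomial. In: Proc. ISSAC 2005. arXiv:cs/0501074.

von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, 3rd edition. Cambridge University Press.

Jacob, H. G., 1973. Another proof of the rational decomposition theorem. Amer. Math. Monthly 80, 1131–1134.

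Massey, J. L., 1969. Shift-register synthesis and BCH decoding. IEEE Trans. Inform. Theory 15, 122–127.

Neiger, V., Pernet, C., Villard, G., 2024. Computing Krylov iterates in the time of matrix multiplication. In: Proc. ISSAC 2024. arXiv:2402.07345.

Neunhöffer, M., Praeger, C. E., 2008. Computing minimal polynomials of matrices. LMS J. Comput. Math. 11, 252–279.

Storjohann, A., 1998. An $O(n^3)$ algorithm for the Frobenius normal form. In: Proc. ISSAC 1998.

Storjohann, A., 2001. Deterministic computation of the Frobenius form. In: Proc. FOCS 2001, 368–377.

Sutherland, A. V., 2007. Order computations in generic groups. Ph.D. thesis, MIT.

Tajima, S., Ohara, K., Terui, A., 2018a. Fast algorithm for calculating the minimal annihilating polynomials of matrices via pseudo annihilating polynomials. arXiv:1801.08437.

Tajima, S., Ohara, K., Terui, A., 2018b. Fast algorithms for computing eigenvectors of matrices via pseudo annihilating polynomials. arXiv:1811.09149.

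Tajima, S., Ohara, K., Terui, A., 2022. Exact algorithms for computing generalized eigenspaces of matrices via Jordan-Krylov basis. arXiv:2209.04807.

Wiedemann, D. H., 1986. Solving sparse linear equations over finite fields. IEEE Trans. Inform. Theory 32, 54–62.
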